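# AVERAGE-OPTIMAL POLICIES FROM FINITE TRUNCATIONS, WHEN ACTION SETS ARE FINITE AND RETURN IS POSSIBLE

Claude

*Autonomous unpublished manuscript*

Consider a denumerable state decision problem with finitely many actions at each state. Before each decision, the decisionmaker may consult only a finite truncation of the problem, of a size he chooses. If rewards are bounded, and the initial state can always be regained with probability arbitrarily near one, a single rule of this kind maximizes the lower limit of the expected average reward among all policies. If costs tend to infinity with the state, every state can be reached in the same sense, and finite average cost is possible, another rule attains the optimal average cost with probability one. Neither result needs a moment bound, a Lyapunov function or a known stable policy. For arbitrary rewards, with return possible, one can match with probability one every policy whose cycles have a prescribed superlinear moment, but not every policy whose cycles have finite mean. The optimal reward itself is not in general obtainable as a limit from the truncations, even when mean return times are uniformly bounded.

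**1. Introduction.** Rolph and Strauch [11] justified the practice of replacing a denumerable problem by a large finite one. For average reward they assumed that every stationary policy returns to a fixed state, with second moments and escape probabilities controlled uniformly over policies. Their optimum was taken over stationary policies. The discounted case is treated by Fox [6].

Later work on average reward has kept hypotheses of a similar character. Thomas and Stengos [15], Saldi, Yüksel and Linder [12], and the rolling horizon bounds of [7] use uniform ergodicity or drift conditions. Sennott [13] places conditions on the solutions of the truncated problems. The exact reductions of Leizarowitz and Shwartz [10] use information about excursions outside the truncation. Chen and Meyn [3] obtain stable policies from value iteration by starting it at a Lyapunov function.

We ask what the truncations can achieve with no such help. Action sets are finite throughout, except in Corollary 1 and Example 1. We show (Theorem 1) that for bounded rewards the mere possibility of returning to the initial state is enough. One rule, which solves larger and larger finite problems, is then optimal among *all* policies for expected average reward. The good policies may be transient or nonstationary, and return may be arbitrarily slow. For costs tending to infinity, we show (Theorem 2) that the stationary solutions of the truncated problems, used in succession, are optimal with probability one. Here all states must be attainable and finite average cost must be possible.

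We also show (Theorem 3) that, when return is possible, the second moment of [11] is needed only for the policy one wishes to match. Any prescribed superlinear moment will do, but the first moment will not (Theorem 4). Finally, although the rule of Theorem 1 earns the optimal reward, no truncation scheme always converges to that number (Theorem 5).

Some ingredients are familiar. Linear programs over occupation measures are treated in [2] and [8]. Finite plans constrained to end at a known state are used in deterministic predictive control [1]. Sparse randomly timed interruptions are used for exploration in [9]. The main devices here are the staggered restarts of Theorem 1 and the telescoping dual bound of Theorem 2. We claim no rates of convergence.

**2. Results.** The states are $1,2,\dots$, and the process starts at $s_0=1$. State $s$ has actions $1,\dots,a(s)$, rewards $r(s,a)$ and transition probabilities $q(\cdot\mid s,a)$. Policies may randomize and use the whole history. Let $R_t$ be the total reward in the first $t$ stages, and put

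$$J^*=\sup_\pi\ \liminf_{t\to\infty} E_\pi R_t/t .$$

The *$m$th truncation* consists of the numbers $a(s)$, $r(s,a)$ and $q(u\mid s,a)$ for $s,u\le m$. A *finite rule* for a class of problems assigns a policy to each problem in the class, subject to the following requirement. For each problem and each history there is an $m$ such that all problems in the class with the same $m$th truncation receive the same distribution of the next action.

We describe our rules as computations which halt, before each decision, after examining a finite truncation. Ties are broken in a fixed way. Auxiliary randomizations have only finitely many relevant outcomes at any time, so these are finite rules.

Call $u$ *attainable* if, from every state, the supremum over policies of the probability of reaching $u$ is one.

LEMMA 1. *Let $\varepsilon>0$.*

(a) *For each $t$ there is an $m$ such that, under every policy, the probability of leaving the first $m$ states by time $t$ is less than $\varepsilon$.*

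(b) *If $u$ is attainable, then for each $s$ there are an $m$ and a plan which, from $s$, reaches $u$ within $m$ stages without leaving the first $m$ states, with probability greater than $1-\varepsilon$.*

*Whether a given $m$ works is determined by the $m$th truncation.*

PROOF. Since action sets are finite, each finite set of states lies in a larger one which is left in one step from the first with probability less than $\varepsilon/t$, whatever the action. Iterating gives (a). Part (b) follows from monotone convergence. The extreme probabilities, and the plan in (b), are found by backward induction on the truncation. □

Call the plan in (b), for the least suitable $m$, an *attempt with tolerance $\varepsilon$*. It ends on reaching $u$, on leaving the first $m$ states, or after $m$ stages. A *journey* to $u$ is an attempt followed, as long as $u$ has not been reached, by further attempts with tolerance $\frac12$. A journey ends with probability one.

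THEOREM 1. *There is a finite rule such that*
$$\liminf_{t\to\infty} ER_t/t=J^*$$
*in every problem with finite action sets, rewards in $[0,1]$, and state 1 attainable.*

PROOF. We first fix a calendar. Put $t_1=1$. Given $t_k$, choose $m_k$ by Lemma 1(a), with $t=t_k$ and $\varepsilon=1/k$. Let $\ell_k$ bound the durations of the attempts with tolerance $1/k$ from the states $s\le m_k$ to state 1. Put

$$t_{k+1}=(k+1)(t_k+\ell_k). \tag{1}$$

Next we choose plans. Apply Lemma 1(a) with $t=t_{4k}$ and $\varepsilon=1/k$. Let $R'_t$ count only the rewards received before the resulting finite set is left. Let $\pi_k$ be a plan for $t_{4k}$ stages from state 1 which attains

$$J_k=\max_\pi\ \min_{k\le t\le t_{4k}} E_\pi R'_t/t .$$

This is a linear program over mixtures of finitely many deterministic plans. After leaving the finite set, $\pi_k$ uses action 1. For every policy $\pi$,
$$J_k\ge\inf_{t\ge k}E_\pi R_t/t-1/k .$$
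Hence

$$\liminf_{k\to\infty} J_k\ge J^*. \tag{2}$$

Each plan must eventually be abandoned, and the return to state 1 may take far longer than the whole past. We therefore make the time of abandonment random. For $i\ge1$, choose $\kappa_i$ independently and uniformly from $\{2^i,\dots,2^{i+1}-1\}$. Then $\kappa_{i+1}<4\kappa_i$, and a given $j$ is one of the $\kappa_i$ with probability at most $2/j$.

The rule restarts at time $t_k$ whenever $k$ is one of the $\kappa_i$. If the current state is at most $m_k$, it makes one attempt to reach state 1, with tolerance $1/k$. On success it follows $\pi_k$ until the next restart. At all other times it uses action 1.

Let $t_j\le t<t_{j+1}$, with $j\ge4$. Condition on a sequence $(\kappa_i)$ which does not contain $j$, and let $k$ be its last term below $j$. Then $j<4k$, and there is no restart in $(t_k,t]$. Lemma 1(a) covers every policy, so it applies whatever happened at earlier restarts. Thus, with probability at least $(1-1/k)^2$, the plan $\pi_k$ starts at a time

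$$\sigma\le t_k+\ell_k\le t/(k+1).$$

On this event $k\le t-\sigma\le t_{4k}$, by (1). The conditional expected reward between $\sigma$ and $t$ is therefore at least $J_k(t-\sigma)$. All other rewards are nonnegative, so

$$ER_t/t\ \ge\ (1-2/j)\min_{j/4<k<j}(1-1/k)^3J_k .$$

Now apply (2). □

COROLLARY 1. *If rewards are bounded and state 1 is attainable, some policy attains $J^*$, even when the action sets are denumerable.*

PROOF. Scale the rewards into $[0,1]$. Choose infinite stage policies $\pi_k$ and integers $b_k$ with $E_{\pi_k}R_t/t\ge J^*-1/k$ for $t\ge b_k$. Replace (1) by $t_{k+1}=(k+1)(t_k+\ell_k+b_k)$. There are finitely many patterns of restarts before $t_k$. Choose $m_k$ so that, under each of them, the state at time $t_k$ exceeds $m_k$ with probability less than $1/k$. The existence assertion in Lemma 1(b) does not need finite action sets, and the rest of the proof is unchanged. □

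The next two theorems concern sample paths, and use two standard inequalities. If $Y_1,Y_2,\dots$ are independent, identically distributed and nonnegative, the maximal ergodic inequality gives

$$P(Y_1+\dots+Y_n>\varepsilon n\text{ for some }n)\le EY_1/\varepsilon. \tag{3}$$

If $M_n$ is a martingale with $M_0=0$ and increments bounded in absolute value by $H>0$, Azuma's inequality gives

$$P(|M_n|>b+\varepsilon n\text{ for some }n)\le 2\sum_{n\ge1}\exp\Big(-\frac{(b+\varepsilon n)^2}{2nH^2}\Big). \tag{4}$$

For fixed $H$ and $\varepsilon$, the right side of (4) tends to zero as $b\to\infty$.

Write $c=-r$ for the cost and $C_t=-R_t$. For a probability $\mu$ on the pairs $(s,a)$ with $s\le m$, write $\mu(s)=\sum_a\mu(s,a)$. Let $g_m$ be the minimum of $\sum\mu(s,a)c(s,a)$ subject to

$$\mu(u)\ge\sum_{s\le m}\sum_a\mu(s,a)q(u\mid s,a),\qquad u\le m. \tag{5}$$

This is the average cost problem on the first $m$ states in which a process that leaves may be put back anywhere. Any stationary distribution of such a process is feasible. Let $\mu_m$ be a minimizer.

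THEOREM 2. *Consider the problems with finite action sets in which every state is attainable, $c\ge0$, $\min_a c(s,a)\to\infty$ as $s\to\infty$, and some policy has $\liminf C_t/t<\infty$ with positive probability. In each of them, $g_m$ tends to a finite limit $g$, and every policy has $\liminf C_t/t\ge g$ with probability one. There is one finite rule under which, in each of them, $C_t/t\to g$ with probability one.*

The assertions about $g$ are of a familiar kind ([2], [8]). The point is the last one. The policy given by $\mu_m$ is undefined outside the truncation, and we have no stable policy with which to extend it.

PROOF. By linear programming duality there is a function $h_m\ge0$ on the first $m$ states such that, with $h_m=0$ elsewhere,

$$\sigma_m(s,a)=c(s,a)+\sum_u q(u\mid s,a)h_m(u)-h_m(s)-g_m$$

is nonnegative for $s\le m$. For $s>m$ we have $\sigma_m\ge c-g_m$. Under any policy, and from any starting time, the cost of the next $n$ stages is

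$$ng_m+\sum\sigma_m(s_i,a_i)+h_m(\text{first state})-h_m(\text{last state})+M_n, \tag{6}$$

where $M_n$ is a martingale with increments bounded by $\max h_m$. Hence, with probability one,

$$\liminf C_t/t\ \ge\ \min\{g_m,\ \inf\nolimits_{s>m,\,a}c(s,a)\}.$$

Choose $G$ so that some policy has $\liminf C_t/t\le G$ with positive probability. For all $m$ beyond some $m_0$, the infimum above exceeds $G$. For these $m$ it follows that $g_m\le G$, that $\sigma_m\ge0$ everywhere, and that $\liminf C_t/t\ge g_m$ under every policy. For $m'>m\ge m_0$, the constraints (5) and $h_m\ge0$ give

$$0\le\sum\mu_{m'}(s,a)\,\sigma_m(s,a)\le g_{m'}-g_m. \tag{7}$$

Thus $g_m$ is eventually nondecreasing, and the assertions about $g$ follow.

The bound $g_m\le G$ makes the $\mu_m$ tight. This has two consequences. First, the exit rate
$$e_m=\sum_{s\le m}\sum_a\mu_m(s,a)\sum_{u>m}q(u\mid s,a)$$
tends to zero. Second, if $z(m)$ is a state of largest $\mu_m$-mass, then $\mu_m(z(m))\ge p$ for some constant $p>0$, and the states $z(m)$ lie in a finite set.

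An *$m$-cycle* starts at $z(m)$ and chooses actions with probabilities $\mu_m(s,a)/\mu_m(s)$. It ends on returning to $z(m)$ or on leaving the first $m$ states. The expected number of uses of $(s,a)$ in an $m$-cycle is at most

$$\mu_m(s,a)/\mu_m(z(m)). \tag{8}$$

Indeed, the state $z(m)$ is used once. For the other states, (5) gives the bound by induction on the number of stages counted. In particular, the cycle ends with probability one, and it ends by leaving with probability at most $e_m/p$.

We now choose integers $n_k$ and $m(k)$, beginning with $m(0)=1$. Given $m(k-1)$, proceed as follows.

(i) Choose $b_{k+1}\ge\max h_{m(k-1)}$ so that (4) is at most $2^{-k}$ when $H=1+\max h_{m(k-1)}$, $b=b_{k+1}$ and $\varepsilon=1/(k+1)$.

(ii) Let $D_k$ bound the costs of the attempts with tolerance $2^{-k}$ between any two of the first $k$ states. Choose a positive integer $n_k\ge k(b_{k+1}+D_k)$.

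(iii) Let $m(k)$ be the least $m>m(k-1)$ with $e_m\le2^{-k}/n_k$.

The rule first journeys to $z(m(1))$. In period $k$ it performs $n_k$ successive $m(k)$-cycles, journeying back to $z(m(k))$ after any cycle which ends by leaving. It then journeys to $z(m(k+1))$, using tolerance $2^{-k}$ for the first attempt.

Fix $\varepsilon>0$. We analyze period $k$ by applying (6) with $m=m(k-2)$. Let $Y_i$ be the sum of $\sigma_{m(k-2)}$ over the $i$th cycle of the period. For large $k$, these variables are nonnegative, independent and identically distributed. By (7) and (8),

$$EY_1\le (g_{m(k)}-g_{m(k-2)})/p .$$

These bounds are summable in $k$, however slowly $g_m$ converges. By (3), (4) and the Borel–Cantelli lemma, with probability one the following hold in all sufficiently late periods:

- No cycle ends by leaving.
- The closing journey succeeds at its first attempt, and so costs at most $D_k$.
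- $Y_1+\dots+Y_i\le\varepsilon i$ for all $i\le n_k$.
- $|M_n|\le b_k+n/k$ for all $n$.

At most $n$ cycles begin in $n$ stages. By (6), the first $n$ stages of the cycles in such a period therefore cost at most

$$(g+\varepsilon+1/k)\,n+2b_k .$$

Period $j$ lasts at least $n_j$ stages before its closing journey, and $b_{j+1}+D_j\le n_j/j$. Hence the terms $b_j$ and $D_j$ incurred by time $t$ total $o(t)$. The early periods have finite total cost. Thus $\limsup C_t/t\le g+\varepsilon$, and $\varepsilon$ was arbitrary. □

We turn to arbitrary real rewards. A *cycle policy* is a policy used from state 1 until the first return to state 1, at time $T\ge1$, and then begun afresh. Stationary policies which return to state 1 are examples. Put
$$Z=T+\sum_{n<T}|r(s_n,a_n)| .$$
If $EZ<\infty$, the long run average reward of the policy is its *gain*, $ER_T/ET$.

THEOREM 3. *Let $\phi\ge0$ be nondecreasing, with $\phi(z)/z\to\infty$. There is a finite rule with the following property in every problem with finite action sets and state 1 attainable. With probability one, $\liminf R_t/t$ is at least the supremum of the gains of the cycle policies with $E\phi(Z)<\infty$.*

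PROOF. We need a form of the uniform strong law [4]. For each $k$ there is a $b_k$ such that, whenever $X_1,X_2,\dots$ are independent and identically distributed with $E\phi(|X_1|)\le k$, we have $E|X_1|\le b_k$ and

$$P(|X_1+\dots+X_n-nEX_1|\le b_k+n/k\text{ for all }n)\ge1-2^{-k}. \tag{9}$$

To see this, choose $H$ so that $E(|X_1|;\,|X_1|>H)\le 2^{-k-1}/(4k)$ for all such laws. Apply (3) with $\varepsilon=1/(4k)$ to the variables $|X_i|1_{\{|X_i|>H\}}$. Apply (4) with $\varepsilon=1/(2k)$ to the centered bounded parts.

Choose positive integers $n_k\ge(k+1)b_{k+1}$, and put $\eta_k=2^{-k}/n_k$. Choose $N_k\ge k$ with $\phi(N_k)\ge2k/\eta_k$. Choose $m_k\ge k$ by Lemma 1(a), with $t=N_k$ and $\varepsilon=\eta_k/2$.

Consider plans from state 1 which stop on returning to state 1, on leaving the first $m_k$ states, or after $N_k$ stages. A stop without return is a *failure*. Write $T',R',Z'$ for the stopped quantities. Call a plan *admissible* if $E\phi(Z')\le k$ and its probability of failure is at most $\eta_k$. The admissible plans form a compact set of mixtures of finitely many deterministic plans.

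In period $k$, the rule uses $n_k$ times an admissible plan maximizing $ER'/ET'$, and journeys to state 1 after each failure. If no plan is admissible, it takes action 1 once and journeys to state 1.

Let $\pi$ be a cycle policy with $E\phi(Z)<\infty$, and let $\gamma$ be less than its gain. For $k\ge E\phi(Z)$, its stopped version is admissible, since $Z'\le Z$ and $P(T>N_k)\le k/\phi(N_k)$. By dominated convergence, the ratio for the stopped version tends to the gain. Hence the plans chosen satisfy $E(R'-\gamma T')\ge0$ for large $k$.

With probability one, in all late periods there is no failure, and the event in (9) holds for each of $T'$, $R'$ and $Z'$. In such a period, the sum of $R'-\gamma T'$ over the first $n$ cycles is at least
$$-(1+|\gamma|)(b_k+n/k).$$
Also, the $n$th cycle has $Z'\le3b_k+2n/k$, which bounds the effect of an unfinished cycle. Since $b_k\le n_{k-1}/k$, the errors accumulated by time $t$ are $o(t)$. Thus $\liminf R_t/t\ge\gamma$. Let $\gamma$ run through a sequence increasing to the supremum. □

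The remaining results are negative, and rest on a continuity property.

LEMMA 2. *Fix a finite rule on a class of problems with rewards in $[0,1]$, a problem in the class, a time $t$ and $\varepsilon>0$. There is an $m$ such that $ER_t/t$ changes by at most $\varepsilon$ on passing to any problem in the class with the same $m$th truncation.*

PROOF. Take finitely many histories of length $t$ with total probability at least $1-\varepsilon$. One truncation determines their probabilities and their rewards. □

THEOREM 4. *Consider the problems with rewards in $[0,1]$, at most two actions at each state, and return to state 1 certain under every policy. No finite rule ensures, in all of them and with probability one, that $\liminf R_t/t$ is at least the gain of every stationary policy with finite mean return time.*

Thus Theorem 3 fails for $\phi(z)=z$, and Theorem 1 has no sample path version.

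PROOF. Let $L_1,L_2,\dots$ be nonnegative integers, and take states $x_1=1,x_2,\dots$. At state 1, action 1 pays $\frac12$ and stays there. Action 2 at $x_1$, and the only action at each later $x_d$, pays 1. With probability $\frac12$ it leads to state 1. Otherwise it leads to $x_{d+1}$ through a corridor of $10L_d$ states, of which the first $L_d$ pay 0 and the rest pay 1.

Number all potential states once and for all, and let unused ones pay 0 and lead to state 1. A given truncation is then unaffected by the $L_d$ with $d$ large.

Call a cycle *risky* if it begins with action 2. Such a cycle enters corridor $d$ with probability $2^{-d}$. By Fatou's lemma, a rule with the stated guarantee would satisfy

(A) $\liminf ER_t/t\ge0.9$ whenever $\sum L_d2^{-d}<\infty$;

(B) $\liminf R_t/t\ge\frac12$ with probability one, for every sequence $(L_d)$.

We choose $d_1<d_2<\cdots$, and set $L_{d_j}=8t_j$ and all other $L_d=0$. Here $t_j=w_j2^{d_j}$. Say that test $j$ *fails* if $ER_{t_j}<0.85\,t_j$ in the problem having only the first $j$ of these corridors. Let $w_j=2^{-i}$, where $i$ is the number of failures before test $j$. Put $t_0=0$ and
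$$B_j=3+80(w_1+\dots+w_j).$$
Choose $d_j$ so large that $t_j$ is an integer and

$$t_j\ge40B_jt_{j-1},\qquad t_j\ge d_j+80(t_1+\dots+t_{j-1}).$$

By Lemma 2, we may also require, for $j>1$, that corridors from $d_j$ onward change $ER_{t_{j-1}}/t_{j-1}$ by at most $0.01$. From now on consider the problem with all the corridors.

Let $Y_j$ count the risky cycles begun in stages $t_{j-1}+1,\dots,t_j$. If one of them enters corridor $d_j$, then at the end of the unpaid part the average reward is at most $2t_j/(8t_j)=\frac14$. By (B), this happens only finitely often. Lévy's conditional Borel–Cantelli lemma gives

$$\sum_jY_j2^{-d_j}<\infty\quad\text{with probability one.} \tag{10}$$

Suppose test $j$ does not fail, and write $t=t_j$. Let $U$ be the number of the first $t$ stages spent in risky cycles. Since $R_t\le(t+U)/2$, we have $EU\ge0.6t$, and so $P(U\ge t/2)\ge0.2$.

The lengths $T_i$ of the risky cycles are independent and identically distributed, and
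$$E\min(T_i,t)\le2+80(w_1+\dots+w_j)+t\,2^{-d_{j+1}}\le B_j .$$
By Markov's inequality, the first $\lfloor t/(20B_j)\rfloor$ risky cycles contribute at least $t/2$ to $U$ with probability at most $0.1$. Hence, with probability at least $0.1$,
$$Y_j\ge t_j/(20B_j)-t_{j-1}\ge t_j/(40B_j).$$

Take an event of probability at least $0.95$ on which the series (10) is bounded, and integrate over it. This shows that $\sum w_j/B_j$, taken over the tests which do not fail, is finite. Over the tests which fail, $\sum w_j\le2$. Thus $\sum_jw_j/B_j<\infty$. Since $B_{j-1}/B_j=1-80w_j/B_j$, the $B_j$ are bounded, and $\sum w_j<\infty$.

It follows that $w_j\to0$, so infinitely many tests fail and $\liminf ER_t/t\le0.86$. But $\sum L_d2^{-d}=8\sum w_j<\infty$. This contradicts (A). □

THEOREM 5. *Consider the problems with rewards in $[0,1]$ and at most two actions at each state, in which state 1 is attainable and, under every stationary policy, the return time has mean at most 9 and all moments finite. There are no functions $f_m$ of the $m$th truncation such that $f_m\to J^*$ in all of them. The same holds for the optimal gain among stationary policies.*

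In this theorem, as in [11], a stationary policy is a function from states to actions.

PROOF. We use rare long excursions, as do Fisher and Ross [5]. Take states $x_1=1,x_2,\dots$, each paying 0. At $x_d$, action 1 leads to $x_{d+1}$ or to state 1, with probability $\frac12$ each.

If $d$ is *open*, a second action leads to a state $y_{d,0}$, which pays 1. The process stays there for a geometric time of mean $2^d$, and then moves to $y_{d,1}$. Each $y_{d,j}$ with $j\ge1$ pays 0 and leads to $y_{d,j+1}$ or to state 1, with probability $\frac12$ each. To *spoil* $d$ is to give one state $y_{d,j}$, $j\ge1$, a geometric holding time of mean $1+2^{d+j}$.

A stationary policy which never uses action 2 has gain 0 and mean return time 2. One which first uses it at $x_d$ has mean cycle reward 2. Its mean return time is $4+2^{1-d}$ if $d$ is unspoiled, and $8+2^{1-d}$ if $d$ is spoiled. All these problems therefore belong to the class.

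If only finitely many $d$ are open, then under any policy the conditional law of each cycle is a mixture of finitely many laws with all moments finite. By the martingale strong law, $J^*$ is the largest stationary gain. It is at least $\frac25$ if some open $d$ is unspoiled, and at most $\frac14$ otherwise.

Suppose the $f_m$ exist. Open one $d$, and find $m$ with $f_m>0.35$. Spoil $d$ beyond the $m$th truncation, and find $m'>m$ with $f_{m'}<0.3$. Open a new $d$ beyond that truncation, and continue. The limiting problem is in the class, and its sequence $f_m$ does not converge. □

Neither structural hypothesis of Theorem 1 can be dropped.

EXAMPLE 1. Allow denumerable action sets, and let the $m$th truncation show only the first $m$ actions. Lemma 2 remains valid. At state 1, action 1 pays $\frac12$ and stays there. The other actions pay 0 and lead to a new state $x_1$. At $x_d$, one special action $a_d$ pays 1 and leads to $x_{d+1}$. The others lead back to state 1 in $d$ unpaid stages. Thus state 1 is attainable, and $J^*=1$.

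If the special actions at $x_d,x_{d+1},\dots$ are replaced by ordinary ones, then $R_t\le t/2+d$. Given a finite rule, use Lemma 2 to choose the $a_d$ successively, so large that restoring these actions changes $ER_{d^2}/d^2$ by at most $1/d$. The rule then has $\liminf ER_t/t\le\frac12$.

EXAMPLE 2. Let state 1 offer two infinite corridors with no return, all of whose states pay 0. After examining some truncation, a finite rule gives one of them probability at most $\frac12$. Change the rewards in that corridor to 1 beyond the truncation. Then $J^*=1$, and the rule earns at most $\frac12$.

**3. Applications.** We indicate three uses of these results. Action sets are finite in each.

a. *Average reward recurrent chains.* Suppose that just one policy reaches state 1 from every state with probability one. The decisionmaker need not know which. For bounded rewards, Theorem 1 gives the optimum among all policies, with no moment condition. For unbounded rewards, Theorem 3 with $\phi(z)=z^2$ matches every stationary policy with $EZ^2<\infty$. No bound uniform over policies is needed, and the other policies may be transient.

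b. *Queueing networks.* Take a network with finitely many buffers, in discrete or uniformized time, with positive linear holding costs. Suppose some stationary policy makes the chain irreducible and positive recurrent, with finite average cost. Then the hypotheses of Theorem 2 hold. The solutions of the finite programs (5), joined by journeys, attain the optimal average cost on almost every path. No Lyapunov function has to be found. The conclusion concerns sample paths only, since the finitely many unsuccessful attempts may have infinite expected cost.

c. *Unknown transition law, with a simulator.* Suppose the actions and rewards are known, and the decisionmaker may draw finitely many samples from any rows $q(\cdot\mid s,a)$ before each decision. Shah, Xie and Xu [14] obtain stability in this setting under a drift condition. Under the hypotheses of Theorem 1, the optimal expected average reward can be attained.

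In sampling round $n$, estimate every row of the $n$th truncation within $n^{-2}$ in total absolute error, with overall probability at least $1-2^{-n}$. With probability one, all late rounds are accurate. In an accurate round, probabilities and expected average rewards for plans of at most $n$ stages on the first $n$ states are known within $1/n$, uniformly over plans.

For the $k$th step of the construction in Theorem 1, use only rounds $n\ge k$ which cover the states and stages involved. Accept an inequality from Lemma 1 only when its estimate holds with margin $1/n$. These searches end with probability one, because the inequalities are strict. For all large $k$ the accepted inequalities are true, and the plan $\pi_k$ loses at most $2/k$. The proof of Theorem 1 uses only large $k$, so it applies conditionally on the samples. Fatou's lemma then gives $\liminf ER_t/t=J^*$.
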